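# On the Trade-off Between Sensing Range and Search Width for Maximum-reward Motion on a Lattice with Exponential Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle with drift crosses a planar lattice whose sites carry independent exponential rewards. Ma and Karaman asked how much sensing and computation such a vehicle needs. We study planners that look $S$ steps ahead, retain at most $W$ targets per step by an arbitrary rule, and optimize the path over the retained rewards. We prove that the least possible loss of reward per step is $(WS^{2/3})^{-1+o(1)}$ as $WS^{2/3}\to\infty$. In particular, no beam search with bounded lookahead has a better exponent than dynamic programming in a fixed corridor, whatever its pruning rule. The lower bound combines an exact accounting of lost reward with a multi-scale comparison to stationary last-passage percolation. Its exponent comes from Borell's reverse hypercontractive inequality.

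## I. Introduction

A data-gathering robot meets many more targets than it can keep under consideration. It must discard most of them before it knows what lies ahead. A designer can limit the damage in two ways. A longer-range sensor makes each decision better informed, and a larger planner keeps more alternatives alive. *How much reward does each resource buy, and at what rate can one replace the other?*

To answer this, one must bound the performance of every rule for discarding targets. We do so for the planar lattice model with exponential rewards, and we give a rule that matches the bound in the exponent.

### A. Related Work

*1) Maximum-reward motion:* Ma and Karaman [1] connected data gathering under drift with last-passage percolation. For light-tailed rewards, they showed that a sensing range logarithmic in the mission length suffices for any fixed loss per step. They also counted the operations of a particular planner. They did not determine how the resources needed by the best planner grow as the permitted loss tends to zero.

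*2) Beam search:* Beam search [2] advances row by row and keeps a bounded number of partial paths. The search for near-optimal paths has been studied extensively on trees with random weights [3], [4]. There, keeping the best $W$ paths loses order $(\log W)^{-2}$ per step, as predicted by Brunet and Derrida [5] and proved by Bérard and Gouéré [6]. On a lattice, nearby paths share their futures. The usefulness of a path then depends on the positions and values of all its competitors.

*3) Last-passage percolation:* With unit-mean exponential rewards, the optimal reward per step is $2$ [7], and the optimum over $n$ steps fluctuates on the scale $n^{1/3}$ [8]. In solvable planar models, confinement to a fixed corridor of width $W$ costs order $1/W$ per step [9], [10]. These are the closest earlier results. They concern regions chosen independently of the rewards, and we know of no earlier matching bound for adaptively chosen regions. We use the stationary model [11], the crossing comparison with it [12], exit point bounds [13], and coalescence bounds [15], [16].

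*4) Random barriers:* Mallein and Miłoś [17] showed that a typical Brownian barrier is polynomially harder to avoid than the averaged probability suggests. We need an estimate in the opposite direction, and obtain it from reverse hypercontractivity [18], [19].

### B. Contributions

For exponential rewards on the planar lattice, Theorems 1 and 2 show that the least loss per step is

$$
\big(WS^{2/3}\big)^{-1+o(1)}.
$$

This holds uniformly over all ways in which $WS^{2/3}$ can grow. The lower bound allows randomization, complete memory of the past, and unlimited computation in deciding what to retain. Table I lists the consequences.

**Table I. Requirements for a loss of $\varepsilon$ per step, as $\varepsilon\to0$**

| Planner | Necessary and sufficient |
|---|---|
| Range $S$ and width $W$ | $WS^{2/3}=\varepsilon^{-1+o(1)}$ |
| Bounded lookahead | $W=\varepsilon^{-1+o(1)}$ |
| One committed path ($W=1$) | $S=\varepsilon^{-3/2+o(1)}$ |

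### C. Organization

Section II defines the problem, and Section III collects the tools. Section IV states the results, and Section V discusses them. The main proofs are in the appendices.

## II. Problem Formulation

We use the two-dimensional lattice problem of [1], with the drift along the first axis.

**Dynamics:** A *site* is a pair $(t,x)\in\mathbb Z^2$ with $t+x$ even. The sites with first coordinate $t$ form *row* $t$. A path satisfies $\pi(t+1)=\pi(t)\pm1$.

**Targets and reward:** The rewards $r(t,x)$ are independent and exponential with mean one. The reward of a path is the sum over its sites, omitting the first. The largest reward between sites $p$ and $p'$ is $T(p,p')$. The almost surely unique maximizer is the *geodesic*.

**Sensing and selection:** Let $\mathcal F_t$ be generated by the rewards in rows up to $t$ and an independent random seed. Let $S,W\ge1$ be integers. A *policy with range $S$ and width $W$* is a sequence $(A_t)_{t\ge1}$ in which $A_t$ is an $\mathcal F_{t+S}$-measurable set of at most $W$ sites of row $t$. These sites are *retained*.

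**Task:** Only retained rewards can be collected. Define

$$
T_A(n)=\max_{\pi:\,\pi(0)=0}\ \sum_{t=1}^n r(t,\pi(t))\,\mathbf 1\{\pi(t)\in A_t\},
\qquad
R(S,W)=\sup_A\ \limsup_{n\to\infty}\frac{\mathbb E\,T_A(n)}n .
$$

The path is chosen in hindsight and may cross discarded sites. The least loss per step is $2-R(S,W)$.

A vehicle that commits to its motion with sensing range $S$ gives a policy of width one. A beam search that keeps $W$ states, ranking them with the help of the next $S$ rows, gives a policy of width $W$. So does a scout that records $W$ targets per row for later collection.

## III. Preliminaries: Last-passage Percolation and a Value Function

Throughout,

$$
N=WS^{2/3},\qquad u=\log N .
$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $N^{-k}$, for each fixed $k$ and all large $N$. Such bounds are uniform in the policy and in the sites involved, so polynomially many can be combined. The positive constants $c,C$ may change between occurrences.

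### A. Profiles and Known Estimates

A *profile* is a function from one row to $[-\infty,\infty)$. A *free step* into row $t$ replaces a profile $f$ by

$$
y\longmapsto r(t,y)+\max\{f(y-1),f(y+1)\}.
$$

A *pruned step* uses $r(t,y)\mathbf 1\{y\in A_t\}$ in place of $r(t,y)$. After several steps, the value at $y$ is a maximum over paths ending at $y$. We call a maximizer an *optimal path* for that value.

For $|\theta|\le1/4$, a *$\theta$-walk* is a profile whose increments $h(x+2)-h(x)$ are independent copies of

$$
\frac{\xi}{1/2-\theta}-\frac{\xi'}{1/2+\theta},
$$

where $\xi,\xi'$ are independent unit exponentials. Its mean slope is $\sigma(\theta)=4\theta/(1-4\theta^2)$. Put $v(\theta)=4\theta/(1+4\theta^2)$. We use the following known results.

**Fact 1** (Stationarity [11, Lemma 4.2]). A free step with independent rewards takes a $\theta$-walk to a $\theta$-walk.

**Fact 2** (Exit points [13, Theorem 3.1 and Appendix B]). Apply $s$ free steps to a $\theta$-walk, and let $Z$ be the starting position of the optimal path to $y$. Uniformly in $|\theta|\le1/4$ and $s,a\ge1$,

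$$
\mathbb P\big(|Z-y-v(\theta)s|>as^{2/3}\big)\le Ce^{-ca^3}.
$$

**Fact 3** (Mean reward; a consequence of [14, Theorem 2]). For even $L$, we have $\mathbb E\,T((0,0),(L,0))\ge2L-CL^{1/3}$.

**Fact 4** (Coalescence [15, Theorem 3.10], [16, Proposition 3.1]). There is $c\in(0,1)$ such that the following holds for large $k\le m^c$. Consider all geodesics from row $t-m$ to row $t+m$ whose endpoints lie within $k^cm^{2/3}$ of a given lateral position. With probability at least $1-Ce^{-k^c}$, they use at most $k$ sites of row $t$ in total.

**Fact 5** (Strong approximation [20]). On an interval of length polynomial in $N$, a $\theta$-walk can be coupled with a Brownian motion $\mathsf H$ of variance $4$ per unit length so that, w.o.p., it stays within $u^2$ of

$$
\text{constant}+\sigma(\theta)x+\varsigma_\theta\mathsf H(x),\qquad \varsigma_\theta=1+O(\theta^2).
$$

This is the theorem of [20] applied separately to the sums of the $\xi$ and of the $\xi'$.

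**Fact 6** (Reverse hypercontractivity [18], [19]). Let $X,X'$ be independent copies of a centered Gaussian vector, and let $Y=(X+X')/\sqrt2$. For a Borel set $\Gamma$ and $0<\alpha<1$,

$$
\mathbb E\big[\mathbb P(Y\in\Gamma\mid X)^{-\alpha}\big]\le\mathbb P(Y\in\Gamma)^{-2\alpha/(1-\alpha)} .
$$

This is Borell's inequality with exponents $-\alpha$ and $(1-\alpha)/2$.

### B. The Value of a Profile

Let $f$ be finite on a finite nonempty set, and equal to $-\infty$ elsewhere. Let $h$ be an independent $0$-walk on the next row, with $\mathbb Eh\equiv0$. Define

$$
\Phi(f)=\mathbb E_h\max_y\big[f(y)+\max\{h(y-1),h(y+1)\}\big]-1. \tag{1}
$$

The walk $h$ represents an unrestricted future.

**Lemma 1.** *The function $\Phi$ is nondecreasing, and $\Phi(f)\ge\max f$. Equality holds if $f$ is finite at only one site. If $f'$ is obtained from $f$ by a free step with independent rewards, then $\mathbb E\Phi(f')=\Phi(f)+2$.*

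*Proof.* An increment of $h$ has mean absolute value $2$, so $\mathbb E\max\{h(y-1),h(y+1)\}=1$. This gives the first assertions.

For the last, exchange the maxima in $\Phi(f')$, so that the new row of rewards acts on $h$ as a free step in reversed time. By Fact 1, the result is a $0$-walk, and its mean is $2$. The expectation in (1) depends only on the mean of the walk and the law of its increments. ∎

## IV. Analysis of the Selection Problem

### A. Fundamental Limits

**Theorem 1** (Sensing and Width Requirements). *For every $\delta>0$ there is $N_0$ such that, whenever $WS^{2/3}\ge N_0$,*

$$
2-R(S,W)\ \ge\ \big(WS^{2/3}\big)^{-1-\delta}.
$$

The main step is to show that every policy loses value over a block of polynomial length.

**Proposition 1** (Loss in One Block). *Fix $\eta\in(0,1/20]$. For large $N$, there is an integer $\ell\in[\max(S,N),N^2]$ with the following property. Let $f$ be a deterministic profile on row $0$, finite exactly on a nonempty subset of $[-N^{13},N^{13}]$. For any policy, let $f'$ result from $2\ell-S$ pruned steps followed by $S$ free steps. Then*

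$$
\mathbb E\Phi(f')\le\Phi(f)+2\ell\big(2-N^{-1-13\eta}\big).
$$

Proposition 1 is proved in Appendix A, and Theorem 1 in Appendix B. The idea, ignoring small powers of $N$, is as follows.

Take a window of width $w$ slightly larger than $N$. Restore the discarded rewards in the most recent $d^{3/2}$ rows, and let $d$ decrease from $w$ to $S^{2/3}$. At most $N$ sites can keep their value throughout this process. So a typical site of the window loses $\sqrt d$ at some scale $d$.

This matters only if the future favors the interval of width $d$ around that site. On average, that has probability $d/w$. A policy can choose sites where the conditional probability is much smaller. However, Fact 6 shows that it is at least $(d/w)^2$ at almost all sites. There are $w/d$ intervals, so the loss per row is at least

$$
\frac wd\cdot\Big(\frac dw\Big)^2\cdot\frac{\sqrt d}{d^{3/2}}=\frac1w ,
$$

whichever scale $d$ the policy uses.

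### B. A Matching Policy

The following policy retains only sites that lie on short geodesics. It is repeated on consecutive blocks of an even length $L$.

> **Algorithm 1. Selection in row $t$ of a block, $0<t\le L$.**
>
> 1. If $t=L$, retain only $x=0$ and stop. Otherwise, set $\bar t=\min(t,L-t)$ and $m=\min(S,\bar t)$.
> 2. List the sites $x$ with $|x|\le u^3\bar t^{\,2/3}$ that lie on a geodesic from row $t-m$ to row $t+m$ with both endpoints within $u^3m^{2/3}$ of $x$.
> 3. Retain the list if it has at most $W-1$ entries. In any case, retain the site of the row with $x\in\{0,1\}$.

**Theorem 2** (Achievability). *For every $\delta>0$ there is $N_0$ such that, whenever $WS^{2/3}\ge N_0$,*

$$
2-R(S,W)\ \le\ \big(WS^{2/3}\big)^{-1+\delta}.
$$

*The bound is achieved by paths that visit only retained sites.*

The proof is in Appendix C. It uses Algorithm 1 unless $W$ is very small, in which case one geodesic per block suffices.

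### C. Computation Requirements

A *forward planner* reads rewards adaptively, never returns to an earlier row, and collects only rewards that it has read.

**Corollary 1.** *For every $\delta>0$ and all large $W$, a forward planner that reads at most $W$ rewards per row loses at least $W^{-1-\delta}$ per step. Dynamic programming in a fixed corridor uses $O(W)$ operations per row and loses at most $W^{-1+\delta}$.*

The second assertion is known in sharper form [9], [10]. We include it for comparison.

## V. Discussion

*a) On exchanging resources:* Up to factors $N^{o(1)}$, multiplying the sensing range by $k^{3/2}$ is worth the same as multiplying the width by $k$. After $S$ rows, competing paths have merged into about one per lateral distance $S^{2/3}$. So $W$ retained sites can represent a corridor of width $WS^{2/3}$. Theorem 1 says that no rule does polynomially better.

*b) On pruning heuristics:* With bounded lookahead, better scoring functions, learned heuristics and diversity rules can together improve the loss by at most a factor $W^{o(1)}$.

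*c) On the scope of the results:* The theorems determine exponents, and leave constants and logarithmic factors open. The width is a cap on each row. It does not count the work of selecting targets, which is substantial in Algorithm 1. A planner that revisits earlier rows is covered by taking $S$ to be the depth of its revisits, and for such planners we do not claim a sharp operation count. Other reward distributions and the continuous problem of [1] are not treated.

## VI. Conclusion

For maximum-reward motion on the planar lattice with exponential rewards, the least loss per step is $(WS^{2/3})^{-1+o(1)}$. Sensing range and search width therefore enter the design problem, at the level of exponents, through a single product.

## Appendix A. Proof for Proposition 1

All inequalities below hold for $N$ large in terms of $\eta$.

### A. Scales and Accounting

Put $q=N^\eta$ and

$$
d_j=Nq^{5-j},\quad \kappa_j=d_j^{-1/2},\quad b_j=u^{-4}d_j,\quad D_j=2\lceil u^4d_j/2\rceil,\quad \ell_j=\lceil u^6d_j^{3/2}\rceil .
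$$

Thus $b_j\ll d_j\ll D_j\ll\kappa_j\ell_j$, with ratios of the order of powers of $u$. Let $J$ be the largest integer with $d_J\ge S^{2/3}q$. Then

$$
4\le J\le4+1/\eta,\qquad \ell_J\ge S,\qquad Wd_{J-1}\le Nq^3 .
$$

Take $\ell=\ell_0$.

Let $f^{s,t}$ result from $f$ by pruned steps up to row $s$ and free steps from there to row $t$. If $t\ge s+S$, this profile is $\mathcal F_t$-measurable. By Lemma 1,

$$
G(s)=\mathbb E\Phi(f^{s,t})-2t
$$

does not depend on such $t$. The function $G$ is nonincreasing, and $G(0)=\Phi(f)$.

Fix a row $t\in[\ell,2\ell)$, and put

$$
f_j=f^{t-\ell_j,\,t},\qquad \Delta_j=\Phi(f_j)-\Phi(f_{j+1}).
$$

The profiles $f_0\ge f_1\ge\dots\ge f_J$ are finite on the same set, and $\Delta_j\ge0$. We will prove that

$$
\sum_{j<J}\frac{\mathbb E\Delta_j}{\ell_j}\ge N^{-1}q^{-12}. \tag{2}
$$

This suffices. Indeed, $\mathbb E\Delta_j=G(t-\ell_j)-G(t-\ell_{j+1})$, and summing over $t$ counts each decrement of $G$ at most $\ell_j$ times. Hence (2) gives

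$$
J\,[G(0)-G(2\ell-S)]\ge\ell N^{-1}q^{-12},
$$

which implies the proposition because $q\ge2J$.

### B. Comparison with Stationary Profiles

For each $j\le J$ and $\theta\in\{\pm\kappa_j,\pm2\kappa_j\}$, start an independent $\theta$-walk on row $0$. Evolve it by free steps, using the rewards $r$, to a profile $h^\theta$ on row $t$. Each $h^\theta$ is a $\theta$-walk. We need nothing about their joint law. Write $h_j^\pm=h^{\pm2\kappa_j}$.

Let $\mathcal R$ be the event that the following hold for all $j\le J$ and all sites with lateral position in $[-N^{14},N^{14}]$.

- **(R1)** If $|y-x|\le n$ and $u^4\le n\le d_j$, then $|h_j^\pm(y)-h_j^\pm(x)|\le2u\sqrt n$.
- **(R2)** If $D_j/2\le\pm(z-y)\le D_j$, then $h^{\pm\kappa_j}(z)-h^{\pm\kappa_j}(y)\ge u^4\sqrt{d_j}$.
- **(R3)** For $\theta\in\{\pm\kappa_j,\pm2\kappa_j\}$ and $s\le\ell_j$, the optimal path for $h^\theta(y)$ crosses row $t-s$ within $\kappa_j\ell_j/2$ of $y+4\theta s$.
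- **(R4)** In rows $0,\dots,t$, every reward is at most $u^2$. Also, $T(p,p')\ge n/2$ whenever $p,p'$ are joined by a path of $n\ge q$ steps.

The event $\mathcal R$ holds w.o.p. For (R1), (R2) and (R4), use Bernstein's inequality. For (R3), use Facts 1 and 2, together with $\kappa_j\ell_j^{1/3}\ge u^2$ and $v(\theta)=4\theta+O(|\theta|^3)$.

The next three lemmas are deterministic statements on $\mathcal R$.

**Lemma 2.** *If $0\le\pm(y-x)\le d_j$, then*

$$
f_j(y)\le\max\Big\{f_j(x)+h_j^\pm(y)-h_j^\pm(x),\ \ f_j(x\pm D_j)-u^4\sqrt{d_j}\Big\}. \tag{3}
$$

*Proof.* By symmetry take the plus sign, and assume that $f_j(y)$ is finite. Let an optimal path for $f_j(y)$ cross row $t-\ell_j$ at $y_0$. After that row, $f_j$ and the stationary profiles use the same rewards.

Suppose that $y_0\le y+6\kappa_j\ell_j$. By (R3), the optimal path for $h_j^+(x)$ is to the right of $y_0$ in that row. It ends at $x\le y$, so the two paths meet. Exchanging their final portions gives $f_j(x)+h_j^+(y)\ge f_j(y)+h_j^+(x)$.

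Otherwise, put $z=x+D_j$. The optimal path for $h^{\kappa_j}(z)$ is to the left of $y_0$ in row $t-\ell_j$, and ends to the right of $y$. The same exchange and (R2) give

$$
f_j(z)-f_j(y)\ge h^{\kappa_j}(z)-h^{\kappa_j}(y)\ge u^4\sqrt{d_j}. \qquad ∎
$$

Call a site $x$ *$j$-regular* if $f_j(x)$ is finite and, for both signs,

$$
f_j(y)-f_j(x)\le h_j^\pm(y)-h_j^\pm(x)\qquad\text{whenever }0\le\pm(y-x)\le d_j. \tag{4}
$$

**Lemma 3.** *Let $j<J$, and let $x$ be $j$-regular. If*

$$
f_{j+1}(x)\ge f_j(x)-\sqrt{d_{j+1}}, \tag{5}
$$

*then $x$ is $(j+1)$-regular. Otherwise,*

$$
f_{j+1}(y)\le f_j(x)-\tfrac12\sqrt{d_{j+1}}\qquad\text{whenever }|y-x|\le b_{j+1}. \tag{6}
$$

*Proof.* Since $f_{j+1}\le f_j$ and $D_{j+1}\le d_j$, inequality (4) and (R1) give

$$
f_{j+1}(x\pm D_{j+1})\le f_j(x)+3u^3\sqrt{d_{j+1}}. \tag{7}
$$

Apply (3) at level $j+1$. Its second term is at most $f_j(x)-\frac12u^4\sqrt{d_{j+1}}$. Under (5), the first term is larger than this by (R1), which proves regularity.

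If (5) fails and $|y-x|\le b_{j+1}$, the first term is at most $f_j(x)-\sqrt{d_{j+1}}+2u\sqrt{b_{j+1}}$. This proves (6). ∎

A $0$-regular site *drops at $j$* if $j$ is the first index for which (5) fails. It *survives* if (5) holds for all $j<J$. The next lemma is the only place where the width constraint is used.

**Lemma 4.** *At most $Nq^{7/2}$ sites survive.*

*Proof.* Put $i=J-1$. Let $x$ survive, and let $\pi$ be an optimal path for $f_J(x)$.

First, $\pi$ stays within $6\kappa_i\ell_i$ of $x$ in rows $t-\ell_i,\dots,t$. Suppose that it goes farther to the right. By (R3), it then meets the optimal path for $h^{\kappa_i}(x+D_i)$ in those rows. Exchanging final portions and using (R2) gives

$$
f_i(x+D_i)\ge f_J(x)+u^4\sqrt{d_i}.
$$

But (7) and (5) give $f_i(x+D_i)\le f_J(x)+4u^3\sqrt{d_i}$, a contradiction. The left side is symmetric.

Second, let $Y$ be the retained reward on $\pi$ in rows $(t-\ell_i,t-\ell_J]$. Replace this portion by the unrestricted geodesic with the same endpoints. By (R4),

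$$
f_i(x)\ge f_J(x)-Y+(\ell_i-\ell_J)/2 .
$$

With (5), this gives $Y\ge\ell_i/4$. So the portion contains at least $\ell_i/(4u^2)$ retained sites.

These rows contain at most $W\ell_i$ retained sites. Each is within lateral distance $6\kappa_i\ell_i$ of at most $7u^6d_i$ sites of row $t$. The number of survivors is therefore at most $28u^8Wd_i\le Nq^{7/2}$. ∎

### C. Most Sites Can Be Favored by the Future

Let $\mathsf B$ be an independent two-sided Brownian motion of variance $4$ per unit length. Write $\mathbf P$ for probability over $\mathsf B$ alone. W.o.p.,

$$
|\mathsf B(y)-\mathsf B(x)|\le u\sqrt{|y-x|}\quad\text{for all integers }x,y\in[-N^{14},N^{14}]. \tag{8}
$$

Fix a width $w\in[d_0q^{-1/2},d_0]$. Let $O_x^w$ be the event that

$$
(f_0+\mathsf B)(y)\le(f_0+\mathsf B)(x)-\sqrt w\quad\text{for all sites with }|y-x|\ge w .
$$

For $j<J$, let $M_{j,x}^\pm$ be the event that every site $y$ with $b_{j+1}\le\pm(y-x)\le\min(d_j,w)$ satisfies

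$$
(h_j^\pm+\mathsf B)(y)-(h_j^\pm+\mathsf B)(x)\le
\begin{cases}
-\sqrt{b_{j+1}},&|y-x|<d_{j+1},\\
-2\sqrt{d_{j+1}},&|y-x|\ge d_{j+1}.
\end{cases}
$$

The site $x$ *passes test $(j,\pm)$* if $\mathbf P(M_{j,x}^\pm)\ge q^{-1-\eta}$. This depends only on the increments of $h_j^\pm$ within distance $w$ of $x$. Let $\mathcal X_w$ be the set of $0$-regular sites that pass all $2J$ tests. This set does not depend on $\mathsf B$.

**Lemma 5.** *A given site fails a given test with probability at most $N^{-c}$, where $c=c(\eta)>0$.*

*Proof.* Take the plus sign. By Fact 5, there is a Brownian motion $\mathsf H$, independent of $\mathsf B$, such that w.o.p.

$$
h_j^+(x+s)-h_j^+(x)\le\mathsf H(s)+9\kappa_js+3u^2\qquad\text{for even }s\in[0,d_j].
$$

Put $Z(s)=\mathsf H(s)+\mathsf B(x+s)-\mathsf B(x)+9\kappa_js$. Let $\Gamma$ be the event that, at even integers, $Z\le-2\sqrt{b_{j+1}}$ on $[b_{j+1},d_j]$ and $Z\le-3\sqrt{d_{j+1}}$ on $[d_{j+1},d_j]$. When the coupling succeeds, $\Gamma$ implies $M_{j,x}^+$.

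We use a standard Brownian estimate. Let $2a\le a'\le d_j$, and suppose that $Z(a)\le-4\sqrt a$. With conditional probability at least $c\sqrt{a/a'}$, the process stays below $-3\sqrt a$ on $[a,a']$ and ends below $-4\sqrt{a'}$. Without drift, this follows from the reflection principle, even with the endpoint restricted to be of order $\sqrt{a'}$. By Girsanov's formula, the drift changes only the constant, since $\kappa_j^2d_j=1$.

We have $\mathbb P(Z(b_{j+1})\le-4\sqrt{b_{j+1}})\ge c$. Applying the estimate on $[b_{j+1},d_{j+1}]$ and then on $[d_{j+1},d_j]$ gives

$$
\mathbb P(\Gamma)\ge c\sqrt{b_{j+1}/d_j}=cu^{-2}q^{-1/2}.
$$

The event $\Gamma$ depends only on the sum of two independent copies of a Gaussian vector. Fact 6 with $\alpha=\eta/4$, followed by Markov's inequality, yields

$$
\mathbb P\big(\mathbf P(\Gamma)<q^{-1-\eta}\big)\le q^{-\alpha(1+\eta)}\,(Cu^4q)^{\alpha/(1-\alpha)} .
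$$

Since $1/(1-\alpha)\le1+\eta/2$, this is at most $q^{-\alpha\eta/3}$. ∎

### D. The Cost of a Drop

**Lemma 6.** *On $\mathcal R$, for every $j<J$ and $w\in[d_0q^{-1/2},d_0]$,*

$$
\frac1w\sum_{\substack{x\in\mathcal X_w\\ x\text{ drops at }j}}\mathbf P(O_x^w)\ \le\ Nq^{11}\frac{\Delta_j}{\ell_j}+N^{-90}.
$$

*Proof.* Write $b=b_{j+1}$. Let $K_x$ be the event that

$$
(f_j+\mathsf B)(y)\le(f_j+\mathsf B)(x)-\sqrt b\quad\text{for all sites with }|y-x|\ge b .
$$

Let $x\in\mathcal X_w$ drop at $j$. It is $i$-regular for all $i\le j$. For $i<j$, summing (5) and using $f_j\le f_i$ gives

$$
f_j(y)-f_j(x)\le f_i(y)-f_i(x)+\tfrac32\sqrt{d_{i+1}} .
$$

Together with (4), this shows that $O_x^w$ and the events $M_{i,x}^\pm$ for $i\le j$ jointly imply $K_x$. The event $O_x^w$ covers distances of at least $w$. For $i<j$, the events $M_{i,x}^\pm$ cover distances from $d_{i+1}$ to $\min(d_i,w)$. The events $M_{j,x}^\pm$ cover the rest.

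All these events are decreasing in the independent increments of $\mathsf B$ oriented away from $x$. Harris' inequality [21] and $2\eta J\le3$ give

$$
\mathbf P(K_x)\ge q^{-2(j+1)(1+\eta)}\,\mathbf P(O_x^w)\ge q^{-2j-5}\,\mathbf P(O_x^w). \tag{9}
$$

Put $Q=\max(f_j+\mathsf B)-\max(f_{j+1}+\mathsf B)$. If $K_x$ and (8) hold, then (6) gives $Q\ge\sqrt b$, because $\frac12\sqrt{d_{j+1}}=\frac12u^2\sqrt b$. Also, $K_x$ cannot hold at two sites at distance $b$ or more. Summing over the sites in the statement, we obtain

$$
\sum_x\mathbf P(K_x)\le b\,\big[\mathbf P(Q\ge\sqrt b)+N^{-100}\big]. \tag{10}
$$

By Fact 5, the function $\max\{h(y-1),h(y+1)\}$ in (1) can be coupled to lie within $2u^2$ of $\mathsf B(y)$ w.o.p., up to an additive constant. Replacing $\mathsf B$ by this function then changes $Q$ by at most $4u^2$. The resulting difference of maxima is always nonnegative, and its mean is $\Delta_j$. Hence

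$$
\Delta_j\ge\tfrac12\sqrt b\,\big[\mathbf P(Q\ge\sqrt b)-N^{-100}\big]. \tag{11}
$$

By (9)–(11), the left side in the lemma is at most $2q^{2j+5}\sqrt b\,\Delta_j/w+N^{-90}$. Finally, $q^{2j}=(d_0/d_j)^2$ and $\sqrt b=u^{-2}q^{-1/2}\sqrt{d_j}$, so

$$
\frac{2q^{2j+5}\sqrt b}{w}\le\frac{2q^5d_0}{u^2d_j^{3/2}}\le\frac{4u^4Nq^{10}}{\ell_j}\le\frac{Nq^{11}}{\ell_j}. \qquad ∎
$$

### E. Choosing the Window

It remains to find a window that matters and in which most sites pass the tests. The location of the maximum is correlated with the tests. We handle this by trying many widths at every location.

**Lemma 7.** *W.o.p., there is $w\in[d_0q^{-1/2},d_0]$ such that*

$$
\frac1w\sum_{x\in\mathcal X_w}\mathbf P(O_x^w)\ge q^{-1/2}.
$$

*Proof.* Put $a=u^{1/4}$, $w_k=d_0u^{-4k}$ and $K=\lfloor\log q/(8\log u)\rfloor$. For a site $z$ and $1\le k\le K$, let $I_k=[z+5w_{k+1},z+5w_k)$. Call $k$ *good for $z$* if the following $2J+2$ conditions hold.

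- Each of $h_0^-$ and $\mathsf B$ oscillates by at most $a\sqrt{w_k}$ on $I_k$.
- Each of the $2J$ tests, at width $w_k$, is failed by at most a fraction $1/(4J)$ of the sites in $[z+2w_k,z+3w_k]$.

Each condition fails with probability at most $e^{-c\sqrt u}$. For the first two, use the maximal form of Bernstein's inequality. For the others, use Lemma 5 and Markov's inequality.

Each condition depends on the increments of a single process within $I_k$. These intervals are disjoint, so the failures of any one condition are independent over $k$. If no $k$ is good, some condition fails at least $K/(2J+2)$ times. This has probability at most

$$
(2J+2)\,2^K\exp\Big(-\frac{c\sqrt u\,K}{2J+2}\Big).
$$

Since $K$ is of order $u/\log u$, w.o.p. every site in $[-N^{14},N^{14}]$ has a good $k$. Assume this, together with $\mathcal R$ and (8).

Let $z$ maximize $f_0+\mathsf B$. By (8), we have $f_0(y)\le f_0(z)+u\sqrt{|y-z|}$ for all $y$. For a site $x\in[z,z+d_0]$, apply (3) with the minus sign and $y=z$. Its second term is less than $f_0(z)$, so

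$$
f_0(x)\ge f_0(z)+h_0^-(x)-h_0^-(z)\ge f_0(z)-2u\sqrt{d_0}. \tag{12}
$$

It follows that $f_0(x\pm D_0)\le f_0(x)+3u^3\sqrt{d_0}$. By (3) and (R1), the site $x$ is $0$-regular.

Now let $k$ be good for $z$, and write $w=w_k$. At least $w/5$ sites $x\in[z+2w,z+3w]$ belong to $\mathcal X_w$. Between $z$ and the first site of $I_k$, each of $h_0^-$ and $\mathsf B$ changes by at most $\sqrt w$, by (R1) and (8). Thus (12) shows that each such $x$ satisfies

$$
(f_0+\mathsf B)(x)\ge\max(f_0+\mathsf B)-4a\sqrt w,\qquad|\mathsf B(x\pm w)-\mathsf B(x)|\le a\sqrt w .
$$

Call this event $V_x^w$. Averaging over $\mathsf B$ and using Markov's inequality, we conclude that, w.o.p. in the remaining randomness,

$$
\sum_{k=1}^K\frac1{w_k}\sum_{x\in\mathcal X_{w_k}}\mathbf P(V_x^{w_k})\ge\frac1{10}.
$$

Let $\psi(y)=-5a\sqrt w\,\min(|y-x|/w,1)$. If $\mathsf B$ satisfies $V_x^w$, then $\mathsf B+\psi$ satisfies $O_x^w$. Both events depend only on increments. On $V_x^w$, the Cameron–Martin density of this shift is

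$$
\exp\Big(-\tfrac14\int\psi'\,d\mathsf B-\tfrac18\int(\psi')^2\Big)\ge\exp\Big(-\tfrac{10}4a^2-\tfrac{50}8a^2\Big)\ge e^{-9\sqrt u}.
$$

Hence $\mathbf P(O_x^w)\ge e^{-9\sqrt u}\,\mathbf P(V_x^w)$. For some $k$, the quantity in the lemma is therefore at least $e^{-9\sqrt u}/(10K)\ge q^{-1/2}$. ∎

### F. Completion of the Proof

Assume $\mathcal R$, and take $w$ from Lemma 7. Every site of $\mathcal X_w$ either survives or drops. Since $w\ge Nq^{9/2}$, Lemmas 4, 6 and 7 give, w.o.p.,

$$
q^{-1/2}\le q^{-1}+JN^{-90}+Nq^{11}\sum_{j<J}\frac{\Delta_j}{\ell_j}.
$$

The $\Delta_j$ are always nonnegative, so taking expectations proves (2). ∎

## Appendix B. Proof for Theorem 1

Proposition 1 applies to profiles of polynomial extent. We pass to arbitrarily long missions through an exponential moment.

Choose $\eta\le1/20$ with $13\eta<\delta$. Put

$$
\epsilon=\tfrac12N^{-1-13\eta}\ge N^{-2},\qquad\beta=N^{-5},\qquad n_1=2\ell\lceil N^{10}\rceil\le N^{13}.
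$$

Divide the rows into blocks of length $2\ell$, and restore all rewards in the last $S$ rows of each block. This can only increase $T_A$. It also makes the evolution through a block measurable at the end of that block.

Start from a single site with value zero, in a row that is a multiple of $n_1$, and run for $n_1$ rows. Let $Z$ be the increase of $\Phi$ over one of these blocks. Condition on the past at the start of the block. The remaining selections still form a policy, so Proposition 1 gives

$$
\mathbb EZ\le2\ell(2-2\epsilon).
$$

We also have $0\le Z\le Y+C\ell$, where $Y$ is the largest unrestricted reward across the block from a start in $[-N^{13},N^{13}]$, measured from the initial site. The lower bound holds because a path can return to its lateral position. In the upper bound, $C\ell$ bounds the expected largest change of the walk in (1) over a distance $2\ell+2$ in this range.

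Summing over paths gives

$$
\mathbb Ee^{Y/2}\le3N^{13}\cdot2^{2\ell}\cdot2^{2\ell}\le e^{C\ell}.
$$

By Jensen's inequality, $\mathbb Ee^{Z/\ell}\le C$. Since $\beta\ell\le N^{-3}$, it follows that

$$
\mathbb Ee^{\beta Z}\le\exp\big(\beta\,\mathbb EZ+C\beta^2\ell^2\big)\le\exp\big(2\ell\beta(2-\epsilon)\big).
$$

Multiply these conditional bounds, and use $\max f\le\Phi(f)$. The best reward $U$ over $n_1$ rows from a given site then satisfies $\mathbb Ee^{\beta U}\le e^{\beta n_1(2-\epsilon)}$, conditionally on the past.

A path from the origin has at most $(n_1+1)^k$ possible sequences of positions in rows $n_1,2n_1,\dots,kn_1$. Summing over them gives

$$
\mathbb Ee^{\beta T_A(kn_1)}\le(n_1+1)^k\,e^{\beta kn_1(2-\epsilon)}.
$$

By Jensen's inequality and the monotonicity of $T_A(n)$ in $n$,

$$
R(S,W)\le2-\epsilon+\frac{\log(n_1+1)}{\beta n_1}\le2-\frac\epsilon2\le2-N^{-1-\delta}. \qquad ∎
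$$

## Appendix C. Proofs for Theorem 2 and Corollary 1

We first derive a standard regularity estimate for geodesics in the form needed here.

**Lemma 8.** *Let $L\in[N^{1/2},N^2]$ be even, and let $\pi$ be the geodesic from $(0,0)$ to $(L,0)$. W.o.p., $|\pi(t)-\pi(t')|\le u^3|t-t'|^{2/3}$ for all $t,t'$.*

*Proof.* Geodesics ending at the same site do not cross. So if two stationary optimal paths to $(t,\pi(t))$ start on opposite sides of the origin, they enclose $\pi$ up to row $t$. We use Fact 2 with $a=u$, simultaneously for polynomially many sites, durations and parameters.

Taking $t=L$ and $\theta=\pm uL^{-1/3}$ gives $\max|\pi|\le5uL^{2/3}$.

Next, let $t\ge L/2$ and $1\le s\le t$. If $u^2s^{-1/3}\le1/4$, take $\theta=\pm u^2s^{-1/3}$. In row $0$, the two stationary paths are displaced from $\pi(t)$ by at least $(3u^2-u)t^{2/3}>5uL^{2/3}$, in opposite directions. They therefore enclose $\pi$, which gives $|\pi(t-s)-\pi(t)|\le5u^2s^{2/3}$. If $u^2s^{-1/3}>1/4$, the same bound follows from $|\pi(t-s)-\pi(t)|\le s$. Time reversal covers the remaining pairs of rows. ∎

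*Proof for Theorem 2.* Fix $\eta\le1/20$ with $2\eta<\delta$.

Suppose first that $W\le N^{2\eta}$, so that $S^{2/3}\ge N^{1-2\eta}$. Let $L\in\{S-1,S\}$ be even. For each $k$, retain the geodesic from $(kL,0)$ to $((k+1)L,0)$. This is the iterative planner of [1] with fixed endpoints, and it has range $S$ and width one. By Fact 3, its loss is at most $CL^{-2/3}\le CN^{-1+2\eta}$.

Now suppose that $W>N^{2\eta}$. Let $L$ be the largest even integer with $L^{2/3}\le N^{1-2\eta}$, and use Algorithm 1. By construction, it has range $S$ and width $W$.

In row $t$ of a block, the sites considered in Step 2 can be covered by at most

$$
Cu^3(\bar t/m)^{2/3}\le Cu^3\max\{1,(L/S)^{2/3}\}\le Cu^3WN^{-2\eta}
$$

intervals of length $m^{2/3}$. W.o.p., each interval contains at most $N^\eta$ listed sites. This is immediate if $m<N^\eta$. Otherwise, it follows from Fact 4 with $k=\lfloor N^{c\eta}\rfloor$. Thus w.o.p. every list in the block has at most $W-1$ entries and is retained.

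By Lemma 8, w.o.p. every interior site of the geodesic across the block is listed. Its reward has a second moment polynomial in $N$, so the exceptional event reduces the expected reward by at most one. On that event, the retained sites with $x\in\{0,1\}$ still provide a path across the block.

By Fact 3, the expected reward per block is at least $2L-CL^{1/3}$. Concatenating the blocks gives a loss of at most $CN^{-1+2\eta}\le N^{-1+\delta}$. ∎

*Proof for Corollary 1.* The sites read by a forward planner form a policy with $S=1$, so Theorem 1 gives the lower bound.

For the upper bound, retain the corridor $|x|\le W-1$. Let $L$ be the largest even integer with $u^3L^{2/3}\le W-1$. By Lemma 8, the corridor contains the geodesic across a block of length $L$ w.o.p. As above, the loss is at most $CL^{-2/3}\le C(\log W)^3/W$. ∎
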